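# Reductions of Approximate Linear Programs with Group Bookings: M − 1 Extra Seats Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network revenue management with independent demand and single-seat requests, the separable piecewise linear approximate linear program (ALP) reduces to a compact linear program. We determine how much of this reduction survives when a request may take up to $M$ seats on a leg. We give a compact linear program whose value lies between the ALP bound and the ALP bound with $M-1$ extra seats on each leg. If the smallest capacity $c_{\min}$ is at least $M$, the ALP bound is at least $1-(M-1)/c_{\min}$ times this value. For every fixed $M\ge2$, the number $M-1$ cannot be lowered. With $M-2$ extra seats, computing a value in the corresponding interval is NP-hard, and linear or semidefinite formulations that do so for all fares have worst-case size exponential in the number of legs. This holds even if each request takes the same number of seats on all its legs. If that number may vary by leg, it holds on hub-and-spoke networks, even when the interval is widened down to the optimal revenue. The size bounds use a recent rank theorem of Pelleriti and Pokutta.

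## 1. Introduction

The dynamic program for network revenue management (NRM) has exponentially many states. Adelman (2007) bounds its value by restricting the value function to be affine, and Tong and Topaloglu (2014) reduce the resulting approximate linear program (ALP) to polynomial size. Vossen and Zhang (2015) obtain a compact reduction of the stronger separable piecewise linear ALP under independent demand. Kunnumkal and Talluri (2016) show that this ALP also has the same value as the Lagrangian relaxation of Topaloglu (2009).

Both results on the piecewise linear ALP assume that a request takes at most one seat per leg, and both use the concavity of single-leg value functions. Concavity fails when groups must be accepted or refused as a whole (Lee and Hersh 1993). Vossen and Zhang close their paper by asking for error bounds on reduced programs that are not equivalent to their ALPs. We give such a bound for group bookings under independent demand and prove that, measured in seats, it is best possible.

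Let $Z^*(\mathbf c)$ be the optimal expected revenue with capacities $\mathbf c$, and let $Z(\mathbf c)$ be the separable piecewise linear bound. Suppose no request takes more than $M$ seats on a leg. We construct a reduced program, with the same order of size as that of Vossen and Zhang, whose value satisfies

$$Z^*(\mathbf c)\le Z(\mathbf c)\le Z^R(\mathbf c)\le Z(\mathbf c+(M-1)\mathbf 1).\tag{1}$$

For $M=1$ the reduction is exact. When all capacities are at least $M$, its error is at most a fraction $(M-1)/c_{\min}$ of its value. The error is also at most $M-1$ times the largest fare per seat, summed over the legs. Neither estimate depends on the horizon or the number of products.

We then show, for each fixed $M\ge2$, that one seat fewer is intractable. It is NP-hard to compute any number between $Z(\mathbf c)$ and $Z(\mathbf c+(M-2)\mathbf 1)$. Moreover, on some networks with $I$ legs, every linear or semidefinite formulation of such a number, as a function of the fares, has size $2^{\Omega(I)}$. We give two constructions.

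- The first uses hub-and-spoke networks. It allows the lower end of the interval to be $Z^*(\mathbf c)$, so it applies to every valid upper bound on revenue. In particular, once parties of two are allowed, no compact formulation gives a valid bound that is always as tight as the ALP.
- The second uses products with up to five legs. It has the property that each request takes equally many seats on all its legs, which the first has only for $M=2$.

The closest earlier error bound is that of Brown and Zhang (2023). For general weakly coupled dynamic programs, they bound the gap between the Lagrangian and ALP values through integrality gaps of the separation problems. Our estimates cover this gap for NRM and are explicit in the data. Laumer and Barz (2023) study reductions of non-separable approximations. Kunnumkal and Talluri (2019) prove that the ALPs are NP-hard under multinomial logit choice. Our lower bounds need no customer choice, and those on size need no complexity assumption.

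Several of our tools have earlier sources. The proof of (1) offers each product in the states with the most remaining capacity. This is the conservative magician rule of Alaei (2014), and it also underlies the forward recursion in the appendix of Vossen and Zhang (2015). Jiang et al. (2022) prove the rule optimal for unit requests. For larger requests, Alaei et al. (2013) obtain a fraction $1-\sqrt{M/c}$ of the fluid bound. Our contribution here is that $M-1$ spare seats let the rule match the acceptance probabilities of any policy, including one that splits groups. The lower bounds use set systems and list decoding in the manner of Lund and Yannakakis (1994), together with theorems of Håstad (2001) and Pelleriti and Pokutta (2026).

Section 2 states the model, and Section 3 proves (1). Section 4 sets up a framework for lower bounds, which Section 5 applies. Section 6 lists open questions.

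## 2. Model Formulation and Preliminaries

There are legs $i=1,\dots,I$ with integer capacities $c_i$, products $j=1,\dots,J$, and periods $t=1,\dots,T$. Product $j$ has fare $f_j\ge0$ and takes $a_{ij}\in\{0,\dots,M\}$ seats on leg $i$. We write $\mathbf a^j=(a_{ij})_i$ and $M_i=\max\{1,\max_j a_{ij}\}$. In the *party model*, the positive entries of each $\mathbf a^j$ are equal.

Each period brings at most one request, independently of the past. It is for product $j$ with probability $\lambda_{t,j}$. A *network* consists of all these data except the fares. For a function $V$ on the integers, let $\Delta V(x)=V(x)-V(x-1)$.

### 2.1. The Separable Piecewise Linear Approximation

A state $\mathbf x\in\mathbb Z^I$ and an offer vector $\mathbf u\in\{0,1\}^J$ form a feasible pair if $\mathbf 0\le\mathbf x\le\mathbf c$ and $\mathbf a^ju_j\le\mathbf x$ for all $j$. The dual form of the ALP chooses, for each $t$, the distribution of a feasible pair $(\mathbf X_t,\mathbf U_t)$, with $\mathbf X_1=\mathbf c$:

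$$\begin{aligned}
(\mathbf D)\quad Z(\mathbf c)=\max\ &\sum_{t,j}\lambda_{t,j}f_j\,\mathbb P(U_{t,j}=1)\\
\text{s.t. }\ &\mathbb P(X_{t+1,i}\ge k)=\mathbb P(X_{t,i}\ge k)-\sum_j\lambda_{t,j}\,\mathbb P(U_{t,j}=1,\ k\le X_{t,i}<k+a_{ij}).
\end{aligned}$$

The constraints range over $t<T$, all $i$, and $1\le k\le c_i$. They say that $\mathbf X_{t+1}$ has the same one-dimensional marginals as the state obtained from $(\mathbf X_t,\mathbf U_t)$ after one period. Every policy therefore gives a feasible solution. The solution remains feasible if the joint distribution of the legs is changed between periods while the marginals are preserved.

A function is *separable* if it is a sum of functions of single coordinates.

**Lemma 1.** *Suppose $\psi_1,\dots,\psi_{T+1}$ are separable, $\psi_{T+1}\ge0$, and for all $t$ and all states $\mathbf x$,*

$$\psi_t(\mathbf x)-\psi_{t+1}(\mathbf x)\ge\sum_{j:\,\mathbf a^j\le\mathbf x}\lambda_{t,j}\big[f_j-\psi_{t+1}(\mathbf x)+\psi_{t+1}(\mathbf x-\mathbf a^j)\big]^+.\tag{2}$$

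*Then $Z(\mathbf c)\le\psi_1(\mathbf c)$.*

*Proof.* This is weak duality. Let $\mathbf X_t'$ be the state obtained from $(\mathbf X_t,\mathbf U_t)$ after one period. By (2), the revenue in period $t$ is at most $\mathbb E\psi_t(\mathbf X_t)-\mathbb E\psi_{t+1}(\mathbf X_t')$. For $t<T$, separability lets us replace $\mathbf X'_t$ by $\mathbf X_{t+1}$. Now sum over $t$. ∎

### 2.2. Formulations and Their Size

Fix a network, and let $B(\mathbf f)$ be a function of the fares. A *formulation of $B$ of size $S$* is a system of linear equations and one linear matrix inequality of order $S$, in variables $(\mathbf f,\zeta,\mathbf w)$, with the following property: for $\mathbf f\ge\mathbf 0$, we have $B(\mathbf f)\le\zeta$ exactly when the system holds for some $\mathbf w$. The coefficients may depend on the network in any way. A system of $S$ linear inequalities is the diagonal case.

If $B$ is the maximum of a linear program with $S$ inequalities in which the fares enter only the objective, and do so affinely, then the dual gives a formulation of size $S+1$. The definition thus covers all the reduced programs of Vossen and Zhang (2015).

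## 3. A Reduction with M − 1 Extra Seats

### 3.1. The Reduced Program

Number the seats on each leg so that they are sold from $c_i$ downward. Our program tracks the probability $y_{t,i,k}$ that seat $k$ is unsold and the probability $w_{t,j,i,k}$ that a request for product $j$ receives that seat:

$$\begin{aligned}
(\textbf{D-R})\quad Z^R(\mathbf c)=\max\ &\sum_{t,j}\lambda_{t,j}f_jq_{t,j}\\
\text{s.t. }\ &y_{1,i,k}=1,\qquad y_{t+1,i,k}=y_{t,i,k}-\sum_j\lambda_{t,j}w_{t,j,i,k},&&(3)\\
&0\le w_{t,j,i,k}\le y_{t,i,k}-y_{t,i,k+a_{ij}},&&(4)\\
&a_{ij}q_{t,j}\le\sum_k w_{t,j,i,k},&&(5)\\
&0\le q_{t,j}\le1,\qquad \mathbf y\ge\mathbf 0.
\end{aligned}$$

Here $1\le t\le T$ and $1\le k\le c_i$. We put $y_{t,i,k}=0$ for $k>c_i$ and use $w$ only where $a_{ij}>0$. The size of the program does not depend on $M$. Constraint (5) counts seats in expectation, so it allows groups to be split.

A solution of (D) gives a solution of (D-R) of equal value through

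$$q_{t,j}=\mathbb P(U_{t,j}=1),\quad y_{t,i,k}=\mathbb P(X_{t,i}\ge k),\quad w_{t,j,i,k}=\mathbb P(U_{t,j}=1,\ k\le X_{t,i}<k+a_{ij}),\tag{6}$$

where $\mathbf X_{T+1}$ is the final state. Hence $Z(\mathbf c)\le Z^R(\mathbf c)$.

### 3.2. Single-Leg Analysis

For the other direction, fix a feasible $(\mathbf q,\mathbf y,\mathbf w)$ and one leg. We drop the index $i$, so that $M$ stands for $M_i$ in this subsection. Sums over $j$ run over the products using the leg.

Given prices $\pi_{t,j}\in[0,1]$, define functions on $\mathbb Z$ by $V_{T+1}(x)=\min\{x,0\}$ and

$$\mu_{t,j}(k)=[\pi_{t,j}-\Delta V_{t+1}(k)]^+,\qquad G_{t,j}(x)=\sum_{k=x-a_j+1}^{x}\mu_{t,j}(k),\qquad V_t=V_{t+1}+\sum_j\lambda_{t,j}G_{t,j}.$$

These are the value functions of a seller who may split groups, earns $\pi_{t,j}$ per seat, and pays 1 per oversold seat.

**Lemma 2.** *Each $\Delta V_t$ is nonincreasing with values in $[0,1]$, and $V_t(x)=x$ for $x\le0$. Moreover,*

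$$\sum_{t,j}\lambda_{t,j}\pi_{t,j}a_jq_{t,j}\le V_1(c).\tag{7}$$

*Proof.* The first claims hold at $T+1$. Assume them at $t+1$. Since $\Delta G_{t,j}(x)=\mu_{t,j}(x)-\mu_{t,j}(x-a_j)$, we have

$$\Delta V_{t+1}(x)+\Delta G_{t,j}(x)=\min\big\{\Delta V_{t+1}(x-a_j),\ \max\{\pi_{t,j},\Delta V_{t+1}(x)\}\big\}.$$

This function is nonincreasing with values in $[0,1]$, and $\Delta V_t$ is a convex combination of such functions and $\Delta V_{t+1}$. Also $\mu_{t,j}(k)=0$ for $k\le0$, so $V_t(x)=x$ for $x\le0$.

For (7), write $\langle V,\mathbf y_t\rangle=\sum_{k=1}^c\Delta V(k)y_{t,k}$. By (4) and (5),

$$\langle G_{t,j},\mathbf y_t\rangle=\sum_{k=1}^c\mu_{t,j}(k)(y_{t,k}-y_{t,k+a_j})\ge\pi_{t,j}a_jq_{t,j}-\sum_{k=1}^c\Delta V_{t+1}(k)w_{t,j,k}.$$

With (3), this gives $\langle V_t,\mathbf y_t\rangle\ge\langle V_{t+1},\mathbf y_{t+1}\rangle+\sum_j\lambda_{t,j}\pi_{t,j}a_jq_{t,j}$. Sum over $t$, using $\langle V_1,\mathbf y_1\rangle=V_1(c)$ and $\langle V_{T+1},\mathbf y_{T+1}\rangle=0$. ∎

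Next fix $\gamma\in[0,1]$ and an integer $c'\ge\gamma c+M-1$. We define a *quantile process* on $\mathbb Z$, starting from $X_1=c'$. In period $t$, represent the distribution of $X_t$ as that of $Q_t(\xi)$, where $Q_t$ is nonincreasing and $\xi$ is uniform on $(0,1]$. Offer product $j$ exactly when $\xi\le\gamma q_{t,j}$. A request for an offered product is accepted in full, whether or not it fits. This determines the distribution of $X_{t+1}$.

**Lemma 3.** *The quantile process satisfies $X_{T+1}\ge0$ with probability one.*

*Proof.* Because $Q_t$ is monotone, there is an integer $b_{t,j}$ such that $X_t\ge b_{t,j}$ when $j$ is offered and $X_t\le b_{t,j}$ when it is not. Choose the prices backward in time by

$$\pi_{t,j}=\Delta V_{t+1}(b_{t,j}-a_j+1).$$

They lie in $[0,1]$ by the induction in Lemma 2. Put

$$W_t(x)=V_t(x)-(M-1)\Delta V_t(x+1).$$

Then $W_t-W_{t+1}=\sum_j\lambda_{t,j}\Gamma_{t,j}$, where, suppressing $t$ and $j$,

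$$\Gamma(x)=G(x)-(M-1)\big(\mu(x+1)-\mu(x-a+1)\big).$$

If $x\ge b$, then $\mu(k)=\pi-\Delta V_{t+1}(k)$ for all $k\ge x-a+1$. Substitution gives

$$\Gamma(x)=a\pi+W_{t+1}(x-a)-W_{t+1}(x).$$

If $x\le b$, then $\mu(x-a+1)=0$. Since $\mu$ is nondecreasing, $G(x)\le(a-1)\mu(x+1)$, and therefore

$$\Gamma(x)\le(a-M)\mu(x+1)\le0.$$

Use the first relation when $j$ is offered and the second when it is not. Taking expectations,

$$\mathbb EW_t(X_t)\le\mathbb EW_{t+1}(X_{t+1})+\gamma\sum_j\lambda_{t,j}\pi_{t,j}a_jq_{t,j}.$$

Summing over $t$ and applying (7) yields

$$\mathbb EW_{T+1}(X_{T+1})\ge W_1(c')-\gamma V_1(c)\ge V_1(c'-M+1)-\gamma V_1(c)\ge0.$$

The last two steps hold because $V_1$ is concave and nondecreasing, $V_1(0)=0$, and $c'-M+1\ge\gamma c$. Finally, $W_{T+1}(x)$ is zero for $x\ge0$ and negative for $x<0$. ∎

### 3.3. Error Bounds

Take an optimal solution of (D-R), with $q_{t,j}=0$ whenever $\lambda_{t,j}=0$. Run the quantile process on every leg, using the same $\xi$ for all legs in a period. The legs then agree on the offer vector $U_{t,j}=\mathbb 1\{\xi\le\gamma q_{t,j}\}$, and their marginals satisfy the constraints of (D).

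States never increase, so Lemma 3 rules out negative states in every period. It also shows that offered products fit, since otherwise a negative state would follow with positive probability. We thus have a solution of (D) with capacities $\mathbf c'$ and value $\gamma Z^R(\mathbf c)$. This proves the following result.

**Proposition 1.** *For every instance, $Z(\mathbf c)\le Z^R(\mathbf c)$. If $\gamma\in[0,1]$ and the integer vector $\mathbf c'$ satisfies $c_i'\ge\gamma c_i+M_i-1$ for all $i$, then $\gamma Z^R(\mathbf c)\le Z(\mathbf c')$. In particular, (1) holds.*

**Corollary 1.** *Suppose $c_i\ge M_i$ for all $i$. Let $\bar f_i=\max_{j:a_{ij}>0}f_j/a_{ij}$, with $\bar f_i=0$ for an unused leg. Then*

$$0\le Z^R(\mathbf c)-Z(\mathbf c)\le\min\Big\{\max_i\frac{M_i-1}{c_i}\,Z^R(\mathbf c),\ \sum_i(M_i-1)\bar f_i\Big\}.$$

*Proof.* The first estimate is Proposition 1 with $\mathbf c'=\mathbf c$ and $\gamma=1-\max_i(M_i-1)/c_i$.

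For the second, delete seats $1,\dots,M_i-1$ of each leg from an optimal solution of (D-R), and renumber the others. Let $o_{t,j,i}=\sum_{k<M_i}w_{t,j,i,k}$, and replace $q_{t,j}$ by $[q_{t,j}-\sum_{i:a_{ij}>0}o_{t,j,i}/a_{ij}]^+$. The result is feasible for capacities $c_i-M_i+1$. By (3), $\sum_{t,j}\lambda_{t,j}o_{t,j,i}\le M_i-1$, so the objective falls by at most $\sum_i(M_i-1)\bar f_i$. Apply Proposition 1 to these smaller capacities with $\gamma=1$. ∎

Both estimates are attained. For one leg with $kM+M-1$ seats and $k+1$ certain requests of size $M$ and fare $M$, we have $Z^R=kM+M-1$ and $Z=kM$.

The estimates also apply to the Lagrangian bound of Topaloglu (2009). Its linear programming form keeps a distribution of $(X_{t,i},U_{t,j})$ for each leg of each product, with $\mathbb P(U_{t,j}=1)$ common to those legs. The map (6) needs nothing more, so that bound lies between $Z(\mathbf c)$ and $Z^R(\mathbf c)$.

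## 4. General Framework for Lower Bounds

From now on $M\ge2$ is fixed, and implied constants may depend on it. Let $h$ be the least power of two with $h\ge64M$, and set

$$s=\frac1{640M^2h^4},\qquad r=\frac3s,\qquad\Sigma=\mathbb F_2^r,\qquad\sigma=|\Sigma|.$$

A *constraint system* is a list of $m$ *scopes* $C$, each a nonempty set of at most four variables. Variables take values in $\Sigma$, and each lies in some scope. A *payoff vector* $\phi$ assigns a number $\phi_{C,\alpha}\in[0,1]$ to every scope $C$ and every $\alpha\in\Sigma^C$. We require *shift invariance*: adding one element of $\Sigma$ to all coordinates of $\alpha$ leaves $\phi_{C,\alpha}$ unchanged. Let $\Phi$ be the polytope of payoff vectors. For an assignment $z$, put

$$\operatorname{val}_\phi(z)=\frac1m\sum_C\phi_{C,z_C},\qquad\operatorname{opt}(\phi)=\max_z\operatorname{val}_\phi(z).$$

Systems of equations $z_{v_1}+z_{v_2}+z_{v_3}=b$ over $\Sigma$ fit this format after one common new variable $z_0$ is added to every left-hand side. The payoff is 1 for a satisfied equation and 0 otherwise. The optimum is unchanged, because a shift makes $z_0=0$.

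Let $\mathcal E$ be the family of subsets of $\Sigma$ of size $\sigma/h$. A *cabin* is a pair $(C,E)$ with $E\in\mathcal E$, and $L=m|\mathcal E|$ is the number of cabins. Given lists $S_v\subseteq\Sigma$, the cabin $(C,E)$ is *free* if $E\cap S_v=\emptyset$ for all $v\in C$.

For the singleton lists of an assignment, at least a fraction $1-4/h$ of the cabins of each scope are free. Longer lists satisfy more constraints but leave fewer cabins free, and the next lemma bounds the net effect.

**Lemma 4.** *If $\operatorname{opt}(\phi)\le s$, then for all lists,*

$$16M^2\sum_{(C,E)\text{ free}}\ \ \sum_{\alpha\in\prod_{v\in C}S_v}\phi_{C,\alpha}\le\frac L8.$$

*Proof.* Draw each $z_v$ independently and uniformly from $S_v$, or arbitrarily if $S_v$ is empty. Fix $C$ and let $k=|\bigcup_{v\in C}S_v|$. The inner sum is at most $k^4\,\mathbb E\phi_{C,z_C}$. The fraction of free cabins of $C$ is at most $(1-1/h)^k\le e^{-k/h}$. Since $k^4e^{-k/h}\le(4h/e)^4\le5h^4$, the left side is at most $80M^2h^4L\,\mathbb E\operatorname{val}_\phi(z)\le L/8$. ∎

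We use three results from the literature. The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $A_x,B_y$ such that entry $(x,y)$ equals $\operatorname{tr}(A_xB_y)$.

**(F1)** (Håstad 2001.) Fix a nontrivial finite abelian group of order $\sigma$ and a sufficiently small $\eta>0$. For systems of linear equations over the group with three variables per equation, it is NP-hard to decide whether the maximum satisfiable fraction is at least $1-\eta$ or at most $1/\sigma+\eta$.

**(F2)** (Yannakakis 1991, Gouveia et al. 2013, Braun et al. 2019.) Let $\mathcal K$ be a projection of a set defined by linear equations and a linear matrix inequality of order $S$. Evaluate finitely many affine functions that are nonnegative on $\mathcal K$ at finitely many points of $\mathcal K$. The resulting matrix has psd rank at most $S+1$.

**(F3)** (Pelleriti and Pokutta 2026, Main Theorem 1.) There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $\mathcal X,\mathcal Y$ be finite families of binary strings of a common length, and let $d\ge1$. Suppose a uniformly random member of either family is uniform on every set of at most $2d$ coordinates. For $y\in\mathcal Y$, let $P_y$ be a real polynomial of degree at most $d$ in the bits, with values in $[0,1]$ on $\mathcal X$. Obtain $\tilde y$ from a uniform $y\in\mathcal Y$ by flipping bits independently with probability $(1-\rho^2)/2$, where $0<\rho<1$. If $\mathbb EP_y(\tilde y)\le-\eta<0$, then the psd rank $R$ of the matrix $(P_y(x))$ satisfies

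$$\kappa_2R^2\ge\eta\exp\big(\kappa_1d(1-\rho)^{3/2}\big).$$

We also need sparse systems of a standard kind. The Appendix contains the proof.

**Lemma 5.** *There is $\kappa>0$ such that, for every $n$ and $m=rn$, some three-variable system $Hz=b^*$ with $H\in\mathbb F_2^{m\times n}$ and $b^*\in\Sigma^m$ has two properties. Every set of at most $\kappa n$ rows of $H$ is linearly independent, and no $z\in\Sigma^n$ satisfies more than $sm$ equations.*

An *encoding* assigns to each constraint system, in polynomial time, a network with $\Theta(m)$ legs and products, an affine map $\phi\mapsto\mathbf f(\phi)\ge\mathbf 0$ on $\Phi$, and a number $F$. Call a number $B$ *admissible for $\phi$* if

$$B\ge F+L\big(M\operatorname{opt}(\phi)-\tfrac14\big),\tag{8}$$

$$B\le F+L\big(M-\tfrac34\big)\quad\text{whenever }\operatorname{opt}(\phi)\le s.\tag{9}$$

**Lemma 6.** *For any encoding, computing an admissible number is NP-hard. Moreover, for infinitely many $m$ there is a system with $m$ scopes for which the following holds. If $B(\mathbf f(\phi))$ is admissible for all $\phi\in\Phi$, then every formulation of $B$ has size $2^{\Omega(m)}$.*

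*Proof.* With $\zeta=F+L(M-3/4)$, admissibility gives

$$\operatorname{opt}(\phi)\le s\ \Longrightarrow\ B\le\zeta\ \Longrightarrow\ \operatorname{opt}(\phi)\le1-\frac1{2M}.\tag{10}$$

The first claim follows from (F1) with $\eta=s/2$, because $1/\sigma\le s/2<1/(2M)$.

For the second, take the system of Lemma 5, add $z_0$, and ignore unused variables. Suppose $B$ has a formulation of size $S$. Then

$$\mathcal K=\{\phi\in\Phi:B(\mathbf f(\phi))\le\zeta\}$$

is a set as in (F2), of order $S+O(m)$.

Let $\mathcal Y=\{Hz:z\in\Sigma^n\}$ and $\mathcal X=b^*+\mathcal Y$, viewed as strings of $rm$ bits. Both satisfy the uniformity condition of (F3) with $d=\lfloor\kappa n/2\rfloor$. For $y\in\mathcal Y$, define

$$P_y(b)=1-\frac1{2M}-\frac1m\,\big|\{C:b_C=y_C\}\big|.$$

Its degree is $r$, which is at most $d$ for large $n$. Every right-hand side $b\in\mathcal X$ gives a system of optimum at most $s$. Hence $P_y(b)\in[0,1]$, and the payoff vector of that system lies in $\mathcal K$ by (10).

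For $y=Hz$ and $z_0=0$, the number $P_y(b)$ is the value at this payoff vector of the affine function $\phi\mapsto1-1/(2M)-\operatorname{val}_\phi(z)$. This function is nonnegative on $\mathcal K$ by (10). So (F2) bounds the psd rank of $(P_y(b))$ by $S+O(m)$.

Now flip each bit of $y$ with probability $1/(4Mr)$. Each coordinate $y_C$ changes with probability at most $1/(4M)$, so $\mathbb EP_y(\tilde y)\le-1/(4M)$. By (F3), the psd rank is $2^{\Omega(m)}$. ∎

Pelleriti and Pokutta use the same kind of block-agreement polynomial for stable sets. The remaining task is to encode payoffs in fares so that $M-2$ extra seats do not close the gap.

## 5. Lower Bounds with M − 2 Extra Seats

In both constructions, each cabin $\ell$ is a leg with $M$ seats. It receives frequent requests for one seat and rare, valuable requests for $M$ seats. The other legs, called *gates*, tie these two kinds of products together. If a good assignment exists, the tie can be avoided and most cabins sell about $M$ single seats. Otherwise a cabin is essentially limited to selling single seats while it still has room for a group. It then sells only $M-1$ of them, even when it starts with $2M-2$ seats.

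The horizon consists of an opening phase and a main phase of $N$ identical periods. A product with *demand* $d$ is requested with probability $d/N$ in each main period. We take $N$ to be the least multiple of $M$ that is at least the total demand. Let $\tau_t$ be the fraction of the main phase remaining at the start of period $t$. Thus $\tau_t=1$ in the opening phase and $\tau_{T+1}=0$.

In a given state, a cabin is *open* if it has at least $M$ seats, and a gate is *open* if it has at least $M-1$. Other legs are *closed*.

### 5.1. Hub-and-Spoke Networks

Let $\delta=1/(64M)$ and $D=1024M^3$, so that $D\delta=16M^2$. Every gate has capacity $M$. There are three kinds of gates, with the following outgoing arcs.

- A *ticket gate* $(\ell,\alpha,k)$ for each cabin $\ell=(C,E)$, each $\alpha\in\Sigma^C$, and $k=1,\dots,D$. It has an arc to the label gate $(v,\alpha_v)$ for every $v\in C$.
- A *label gate* $(v,\beta)$ for each variable $v$ and $\beta\in\Sigma$. It has an arc to the set gate $(v,E)$ for every $E\ni\beta$.
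- A *set gate* $(v,E)$ for each variable $v$ and $E\in\mathcal E$. It has an arc to the cabin $(C,E)$ for every $C\ni v$.

Give each ticket gate the weight $\omega_g=\delta$, and each other gate the weight $\omega_g=\sum_{g'\to g}\omega_{g'}$. Let $F_g$ be $\omega_g$ times the number of arcs leaving $g$, and let $F=\sum_gF_g$. Put $\varepsilon=1/(16(F+M))$, and let $\nu$ be $\varepsilon$ divided by the number of arcs. The products are as follows.

| Product | Seats | Fare | Requests |
|---|---|---|---|
| Local product of gate $g$ | $M$ on $g$ | $F_g$ | One certain request, in its own opening period |
| Arc leaving gate $g$ | $M$ on both ends | $\omega_g/\nu$ | Demand $\nu$ |
| Single of ticket gate $((C,E),\alpha,k)$ | $1$ on the cabin, $M-1$ on the gate | $\phi_{C,\alpha}$ | Demand $\delta$ |

Let cabins and label gates fly into the hub, and let ticket and set gates fly out of it. Every two-leg product then connects through the hub. The construction is an encoding, and $T=O(m)$.

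**Lemma 7.** *The value $Z^*(\mathbf c)$ satisfies (8).*

*Proof.* Take an optimal assignment $z$ and its free cabins. *Keep* the following gates: the label gates $(v,z_v)$, the set gates $(v,E)$ with $z_v\in E$, and the ticket gates $((C,E),z_C,k)$ of free cabins. Every arc leaving a kept gate ends at a kept gate or at a cabin that is not free.

In the opening phase, sell the local product of every gate that is not kept. In the main phase, offer the arcs leaving kept gates and the singles of kept ticket gates whenever they fit.

The probability that any arc is ever requested is at most $\varepsilon$. Until that happens, an arc leaving a kept gate fits unless the gate is a ticket gate whose single has been sold. There are at most $ML$ such gates, each with $F_g\le4\delta$. An arc leaving $g$ earns $\omega_g/N$ in expectation in each period in which it is offered. Local products and arcs therefore earn at least $F-\varepsilon F-4\delta ML$.

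Divide the $D$ kept ticket gates of a free cabin into $M$ equal classes. Each class receives a request for a single with probability at least $1-e^{-16M}$. If no arc is requested, the cabin sells at least as many singles as there are classes with a request. Singles therefore earn at least

$$LM\operatorname{opt}(\phi)\,(1-4/h)(1-e^{-16M}-\varepsilon).$$

The total falls short of $F+LM\operatorname{opt}(\phi)$ by at most

$$4\delta ML+4ML/h+Me^{-16M}L+\varepsilon(F+ML).$$

Each of these four terms is at most $L/16$. ∎

**Lemma 8.** *The value $Z(\mathbf c+(M-2)\mathbf 1)$ satisfies (9).*

*Proof.* Suppose $\operatorname{opt}(\phi)\le s$. Every leg now has $2M-2$ seats. We apply Lemma 1 to

$$\psi_t(\mathbf x)=\tau_t\Big(\frac L8+\sum_gF_g\mathbb 1\{x_g\ge M-1\}\Big)+\sum_\ell(x_\ell-M+1)^+.\tag{11}$$

Its initial value is $F+L(M-7/8)$, so it suffices to check (2).

In the opening phase, a local sale takes a gate from at least $M$ seats to at most $M-2$. It lowers $\psi$ by exactly the fare, so (2) holds.

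In a main period, multiply (2) by $N$. The left side becomes $L/8+\sum_{g\text{ open}}F_g$. Since $\psi_{t+1}$ is nondecreasing, an arc leaving $g$ contributes at most $\omega_g$ to the right side, and it contributes only if both ends are open. A single contributes at most $\delta\phi_{C,\alpha}$. It contributes only if its gate is open and its cabin is closed, because a seat in an open cabin has value $1\ge\phi_{C,\alpha}$.

Call an arc *broken* if its tail is open and its head is closed. It suffices to show, for every set of open legs, that

$$\delta\sum_{\substack{((C,E),\alpha,k)\text{ open}\\(C,E)\text{ closed}}}\phi_{C,\alpha}\ -\sum_{\text{broken arcs }g\to g'}\omega_g\ \le\ \frac L8.\tag{12}$$

If an arc leaving $g$ is broken, close $g$. This removes at least $\omega_g$ from the second sum. If $g$ is a ticket gate, it has no incoming arcs, and the first term falls by at most $\delta=\omega_g$. Otherwise, newly broken incoming arcs add at most $\omega_g$ to the second sum. In either case the left side of (12) does not decrease. Repeating this step, we may assume that no arc is broken.

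Let $S_v=\{\beta:(v,\beta)\text{ is open}\}$. An open ticket gate then has $\alpha\in\prod_{v\in C}S_v$. If the cabin $(C,E)$ is closed, so are the set gates $(v,E)$ with $v\in C$, and hence so are the label gates $(v,\beta)$ with $v\in C$ and $\beta\in E$. Closed cabins are therefore free for these lists. Since $D\delta=16M^2$, Lemma 4 gives (12). ∎

Every number between the two values in Lemmas 7 and 8 is admissible. Lemma 6 now gives the result of this subsection.

**Proposition 2.** *Fix $M\ge2$. Consider hub-and-spoke networks with independent demand, all capacities equal to $M$, and $a_{ij}\in\{0,1,M-1,M\}$.*

*(i) It is NP-hard to compute a number $B$ with $Z^*(\mathbf c)\le B\le Z(\mathbf c+(M-2)\mathbf 1)$.*

*(ii) For infinitely many $I$ there is such a network with $I$ legs and $J,T=O(I)$ for which the following holds. If $B(\mathbf f)$ satisfies these inequalities for all $\mathbf f\ge\mathbf 0$, then every formulation of $B$ has size $2^{\Omega(I)}$.*

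*For $M=2$, both statements hold within the party model.*

### 5.2. Party Models

For $M\ge3$, the singles above take different numbers of seats on their two legs. To avoid this, we use a few large gates, each shared by many cabins. Spare seats on these gates then have little value.

There is one gate $g=(v,\beta)$ for each variable $v$ and $\beta\in\Sigma$. The main phase has two kinds of products.

- For each cabin $(C,E)$ and $\alpha\in\Sigma^C$, a *single* takes one seat on the cabin and on each gate $(v,\alpha_v)$ with $v\in C$. It has fare $\phi_{C,\alpha}$ and demand $16M^2$.
- For each cabin $(C,E)$, each $v\in C$, and each $\beta\in E$, an *arc* takes $M$ seats on the cabin and on the gate $(v,\beta)$. It has fare $\omega/\nu$ and demand $\nu$, where $\omega=16M^2\sigma^4$.

Let $F_g$ be $\omega$ times the number of arcs using $g$, and let $F_0=\sum_gF_g$. Put $\varepsilon=1/(16(F_0+M))$, and let $\nu$ be $\varepsilon$ divided by the number of arcs.

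Each gate has $n_0=(32F_0)^2$ opening periods of its own. In each of them, a local party of $M$ with fare $F_g$ arrives with probability $1/2$. Let $Y$ be binomial with parameters $n_0$ and $1/2$. Let $K$ be the least integer with $\mathbb P(Y\le K-L-1)\ge1/\sigma$. Every gate has capacity $KM$, and we set

$$F=F_0\big(\mathbb E\min\{Y,K\}+1/\sigma\big).$$

Since $F_0=O(m)$, this is an encoding, with capacities $O(m^2)$ and $T=O(m^3)$.

We record two estimates. Every atom of $Y$ has mass at most $n_0^{-1/2}$, so the minimality of $K$ gives

$$F_0\,\mathbb P(Y<K)\le\frac{F_0}\sigma+\frac{L+1}{32}\le\frac{F_0}\sigma+\frac L{16}.\tag{13}$$

There are at most $4m\sigma$ gates, and $|\mathcal E|\ge\binom\sigma2\ge64M\sigma$. Hence

$$M\cdot(\text{number of gates})\le L/16.\tag{14}$$

**Lemma 9.** *For this network, $Z(\mathbf c)$ satisfies (8) and $Z(\mathbf c+(M-2)\mathbf 1)$ satisfies (9).*

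*Proof.* For (8), accept every local request that fits. This earns $F_0\,\mathbb E\min\{Y,K\}$. Each gate retains at least $(L+1)M$ seats with probability at least $1/\sigma$.

Let $z$ be an optimal assignment shifted by a uniformly random element of $\Sigma$. It remains optimal, and each gate $(v,\beta)$ is *kept*, meaning $z_v=\beta$, with probability $1/\sigma$. We can therefore couple the gates with $z$, preserving their marginals, so that every kept gate has at least $(L+1)M$ seats. Program (D) allows this change at the start of the main phase.

From then on, offer the arcs of kept gates and, on each free cabin, the single with $\alpha=z_C$, whenever they fit. At most $LM$ singles are sold. Until some arc is requested, all these arcs therefore fit, and each of these singles fits until its cabin is full. Arcs earn at least $(1-\varepsilon)F_0/\sigma$.

Split the main phase into $M$ equal intervals. A given single is requested in each interval with probability at least $1-e^{-16M}$. Singles thus earn at least $LM\operatorname{opt}(\phi)(1-4/h)(1-e^{-16M}-\varepsilon)$. As in Lemma 7, the total falls short of $F+LM\operatorname{opt}(\phi)$ by at most $3L/16$. This proves (8).

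For (9), suppose $\operatorname{opt}(\phi)\le s$. From the start of the main phase onward, use the function (11) with $\sum_g\min\{x_g,M-2\}$ added. A seat on a closed gate now has value at least 1. A single therefore contributes to (2) only if all its gates are open and its cabin is closed.

Let $S_v=\{\beta:(v,\beta)\text{ is open}\}$. As in Lemma 8, inequality (2) follows from

$$\sum_{(C,E)\text{ closed}}\Big(16M^2\sum_{\alpha\in\prod_{v\in C}S_v}\phi_{C,\alpha}-\omega\sum_{v\in C}|E\cap S_v|\Big)\le\frac L8.$$

By the choice of $\omega$, the term of a cabin that is not free is nonpositive. Lemma 4 bounds the other terms.

Extend $\psi$ to the opening phase by solving each gate's own dynamic program backward. Then (2) holds with equality there. A gate that starts with $KM+M-2$ seats and accepts $k\le\min\{Y,K\}$ parties has revenue plus continuation value

$$F_gk+F_g\mathbb 1\{k<K\}+M-2.$$

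This is nondecreasing in $k$. The gate's initial value is therefore at most $F_g(\mathbb E\min\{Y,K\}+\mathbb P(Y<K))+M-2$. Lemma 1, (13), and (14) give

$$Z(\mathbf c+(M-2)\mathbf 1)\le F+\frac L{16}+\frac L{16}+\frac L8+L(M-1)=F+L\Big(M-\frac34\Big).\qquad∎$$

Lemma 6 again applies.

**Proposition 3.** *Fix $M\ge2$. Consider the party model with independent demand, parties of size $1$ or $M$, and at most five legs per product.*

*(i) It is NP-hard to compute a number $B$ with $Z(\mathbf c)\le B\le Z(\mathbf c+(M-2)\mathbf 1)$.*

*(ii) For infinitely many $I$ there is such a network with $I$ legs, $J=O(I)$, $T=O(I^3)$, and capacities $O(I^2)$ for which the following holds. If $B(\mathbf f)$ satisfies these inequalities for all $\mathbf f\ge\mathbf 0$, then every formulation of $B$ has size $2^{\Omega(I)}$.*

## 6. Summary and Future Directions

Under independent demand with requests of at most $M$ seats, $M-1$ extra seats per leg suffice for a compact reduction of the separable piecewise linear ALP. For each fixed $M\ge2$, no polynomial-size linear or semidefinite formulation achieves this with $M-2$. The exact reduction of Vossen and Zhang (2015) corresponds to $M=1$.

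Two questions remain open. For $M\ge3$, our lower bounds treat hub-and-spoke networks and the party model separately, and we do not know the threshold when both restrictions hold. In addition, the revenue estimates of Corollary 1 are tight for (D-R), but we have not shown that their constants are optimal among all compact formulations.

## Appendix

### Proof of Lemma 5

Let each row of $H$ be the sum of three independent, uniformly chosen unit vectors. If $k$ given rows sum to zero, their $3k$ choices can be matched into equal pairs. A union bound over matchings shows that this has probability at most $(3k/n)^{3k/2}$. With $\kappa=(45r)^{-2}$, the probability of a dependency among at most $\kappa n$ rows is at most

$$\sum_{1\le k\le\kappa n}\Big(\frac{ern}k\Big)^k\Big(\frac{3k}n\Big)^{3k/2}\le\sum_{k\ge1}\big(15r\sqrt\kappa\big)^k=\frac12.$$

Fix a matrix $H$ with no such dependency, and draw $b^*$ uniformly from $\Sigma^m$. Note that $sm=3n$. A union bound over assignments and sets of $3n$ equations shows that some assignment satisfies at least $sm$ equations with probability at most

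$$2^{rn}\cdot2^m\cdot2^{-3rn}=2^{-m}<1.$$

A suitable $b^*$ therefore exists. ∎
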